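# Sparse Consistency in Convex Multinomial Models, with an Exact Criterion for Smooth One-Way Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simonoff (1983) called an estimator of $m$ cell probabilities sparse consistent if its largest relative error tends to zero. We ask when any estimator can have this property, uniformly over the tables of a model that lie within 50 percent of a positive table $p$. For every compact convex model we construct one estimator, an iterated linear smoother, which does not use $p$. It is sparse consistent with polynomially small error probability whenever an estimator designed for $p$ is, and a two-point condition is necessary and sufficient for this. For convergence in probability, we show that no such universal estimator exists in some convex models. One does exist for one-way tables with bounded $s$th differences, when $p$ satisfies half the bound, and there we obtain an exact criterion. Sharp sample sizes follow for smooth densities with zeros of finite order, and for multi-way tables whose density vanishes on two opposite faces.

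Keywords: Sparse multinomial; Sparse consistency; Relative error; Convex model; Multinomial smoothing

## 1. INTRODUCTION

Suppose that $N$ observations are classified into $m$ cells with probabilities $p=(p_1,\cdots,p_m)$, and let $p_i^*$ be the observed proportion in cell $i$. In a sparse table many of the $p_i^*$ are zero. Odds ratios, conditional probabilities and log likelihoods nevertheless require the small $p_i$ to be estimated with small relative error. For an estimator $T$ put

$$e(T,p)=\max_{1\le i\le m}|T_i/p_i-1| .$$

Following Simonoff (1983), $T$ is sparse consistent if $e(T,p)\to0$ in probability along a sequence of tables.

Simonoff proved this property for a penalized likelihood estimator when the $p_i$ are smooth and all of order $1/m$. Aerts, Augustyns and Janssen (1997b) gave sufficient conditions and rates for the frequency and local polynomial estimators. Burman (1987), Hall and Titterington (1987), Dong and Simonoff (1994), Aerts, Augustyns and Janssen (1997a) and Baek (1998) worked with the sum of squared errors. For that loss Baek showed that the local linear estimator needs no boundary conditions on the underlying density.

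Squared error, however, says little about the smallest cells. Of the two densities in Baek's simulations, Beta(3,3) vanishes at the boundary and Beta(.6,.6) is unbounded there. To our knowledge it has not been determined for which tables sparse consistency is possible at all, nor whether one estimator can achieve it for all of them.

Two other lines of work are close to these questions. Donoho and Liu (1991) and Juditsky and Nemirovski (2009) showed that two-point bounds give the worst-case error for a linear functional over a convex model, and Juditsky and Nemirovski (2020) combined many functionals to treat a fixed norm. Here the norm depends on the unknown $p$, and the worst case over the model is usually hopeless. Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016) obtained rates that improve where a density is small, for smoothness at most two or under a flatness condition. In general, a two-point bound need not be attainable at all distributions by one estimator; see Compton and Valiant (2025).

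In Section 2 we treat an arbitrary compact convex model. This covers smoothness constraints of any order in any dimension, monotonicity, convexity, mixtures of known tables, and incomplete tables. We find a necessary and sufficient condition for locally uniform sparse consistency at a positive table with polynomially small error probability, and one estimator that succeeds whenever the condition holds. For convergence in probability a factor $\log m$ separates the necessary and the sufficient condition, and we show that no estimator can close this gap in general.

In Section 3 we close the gap for smooth one-way tables and compute sharp sample sizes in examples. Proofs are collected in the Appendix.

## 2. AN ITERATED LINEAR ESTIMATOR FOR CELL PROBABILITY

Let $\mathcal P$ be a compact convex set of probability vectors, and let $p\in\mathcal P$ have positive entries. Inequalities between vectors are read cell by cell. Put

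$$U(p)=\{q\in\mathcal P:\ |q-p|\le p/2\}.$$

In asymptotic statements $m$, $N$, $\mathcal P$ and $p$ vary along a sequence. We say that $T$ is *sparse consistent at $p$* if

$$\sup_{q\in U(p)}P_q\{e(T,q)>\eta\}\to0\quad\text{for every }\eta>0. \tag{2.1}$$

We call $p$ *attainable* if (2.1) holds for some estimator, which is allowed to depend on $p$. The supremum prevents the choice $T\equiv p$ from succeeding automatically.

Let $H^2(u,v)=\sum_j(\sqrt{u_j}-\sqrt{v_j})^2$, which is jointly convex. Define

$$I_i(p,\eta)=\min\{H^2(u,v):\ u,v\in U(p),\ u_i-v_i\ge\eta p_i\},\qquad I(p,\eta)=\min_iI_i(p,\eta),$$

with $\min\emptyset=\infty$. For $0<c\le1$ and $u,v\in U(p)$,

$$I_i(p,c\eta)\le cI_i(p,\eta),\qquad \frac16\sum_j\frac{(u_j-v_j)^2}{p_j}\le H^2(u,v)\le\frac12\sum_j\frac{(u_j-v_j)^2}{p_j}. \tag{2.2}$$

Good smoothing weights depend on the cell variances, that is, on the small probabilities that we want to estimate. We therefore recompute the weights in stages.

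One stage takes a compact convex set $\mathcal C\subset\mathcal P$, a number $\epsilon>0$, and the proportions $p^*$ of a batch of observations. For each cell put

$$\omega_i=\max\{u_i-v_i:\ u,v\in\mathcal C,\ H^2(u,v)\le\epsilon\}.$$

If $\omega_i=0$, then $u_i$ is constant on $\mathcal C$ and the cell is skipped. Otherwise let $\mu=\omega_i/\epsilon$, and choose weights $\psi\in\mathbb R^m$ such that $A+B\le2\omega_i$, where

$$A=\max_{u\in\mathcal C}\Big\{u_i+\mu\sum_ju_j(e^{-\psi_j}-1)\Big\},\qquad B=\max_{v\in\mathcal C}\Big\{-v_i+\mu\sum_jv_j(e^{\psi_j}-1)\Big\}.$$

This is a convex problem, and it has a solution by Lemma A.1. With the linear smoother $\tilde p_i=\mu\sum_j\psi_jp_j^*$, the stage returns the set of $u\in\mathcal C$ that satisfy

$$\tilde p_i-B-\omega_i\le u_i\le\tilde p_i+A+\omega_i \tag{2.3}$$

in every cell not skipped.

Now let $N\ge2$ and $J=\lfloor\log_2N\rfloor$. Draw disjoint batches of sizes $N_k=\lfloor N/2^k\rfloor$, $k=1,\cdots,J$, at random from the sample. For each level $x=1,\cdots,2N$, start from $\mathcal P$ and apply the stages $k=J,J-1,\cdots,1$ in turn, using batch $k$ and $\epsilon_k=(x+k)/N_k$. An empty set stays empty. Call the result $\mathcal C(x)$.

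We define $\hat p$ as any point of $\bigcap_{y=x}^{2N}\mathcal C(y)$, for the smallest $x$ that makes this set nonempty. If there is no such $x$, $\hat p$ is any point of $\mathcal P$. The estimator uses only the model and the data.

The interval (2.3) is essentially that of Juditsky and Nemirovski (2009). Repeated sharpening of crude multiplicative bounds is used for other purposes by Cohen and Peng (2015) and by Kamath, Li, Singhal and Ullman (2019). The following theorem shows that the iteration adapts to every table of every convex model.

**Theorem 2.1** For every compact convex $\mathcal P$, every positive $p\in\mathcal P$, $N\ge2$ and $0<\eta\le1$,

$$\sup_{q\in U(p)}P_q\{e(\hat p,q)>\eta\}\le6m\exp\{-NI(p,\eta/64)\}.$$

Every estimator $T$, even one depending on $p$, satisfies

$$\sup_{q\in U(p)}P_q\{e(T,q)>\eta\}\ge\tfrac14\exp\{-2NI(p,4\eta)\}.$$

**Corollary 2.1** In the setting of Theorem 2.1 let $m\to\infty$. The following are equivalent.

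(a) For some estimator, possibly depending on $p$, the supremum in (2.1) is $O(m^{-1})$ for every $\eta>0$.

(b) $NI(p,\eta)/\log m\to\infty$ for every $\eta>0$.

(c) For $\hat p$, the supremum in (2.1) is $O(m^{-K})$ for every $\eta>0$ and $K>0$.

For (2.1) itself, Theorem 2.1 shows that (b) is sufficient and that $NI(p,\eta)\to\infty$ for every $\eta$ is necessary. Between these two conditions, ignorance of $p$ can be fatal.

**Theorem 2.2** Let $m+1$ be a power of two, $N\to\infty$ and $N=o(\log m)$. There are polytopes $\mathcal P$ with positive vertices such that every sequence of vertices is attainable, while every estimator $T$ satisfies

$$\max_{p\ \mathrm{vertex\ of}\ \mathcal P}P_p\{e(T,p)>1/2\}\to1 .$$

**Remark 2.1:** Let $\mathcal P$ consist of the probability vectors in an affine space with direction space $\mathcal L\ne\{0\}$. The largest Cramér–Rao bound for a $\log p_i$ is $V/N$, where

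$$V=\max_i\ \max\Big\{\Delta_i^2/p_i^2:\ \Delta\in\mathcal L,\ \sum_j\Delta_j^2/p_j\le1\Big\}.$$

For $\eta\le1/2$, (2.2) gives $\eta^2/(6V)\le I(p,\eta)\le\eta^2/(2V)$; the upper bound comes from rescaling the maximizing $\Delta$. Hence $e(\hat p,p)=O_P\{(V\log m/N)^{1/2}\}$ whenever this rate tends to zero. No further condition on the number of parameters is needed.

## 3. APPLICATION TO SMOOTH TABLES

Fix an integer $s\ge1$, write $\nabla q_i=q_{i+1}-q_i$, and let $\mathcal S$ be the set of probability vectors with $|\nabla^sq|\le\Lambda$. If $q_i=\int_{(i-1)/m}^{i/m}f$ and $|f^{(s)}|\le L$, then $q\in\mathcal S$ with $\Lambda=L/m^{s+1}$. The assumption of Baek (1998) corresponds to $s=2$.

Bisect $\{1,\cdots,m\}$ repeatedly, as evenly as possible, down to single cells, and call the resulting intervals *nodes*. Write $|Q|$ for the number of cells in $Q$ and $p(Q)=\sum_{i\in Q}p_i$. Let $\mathcal Q(\eta)$ be the partition into the maximal nodes that are single cells or satisfy $\Lambda|Q|^{s+1}\le\eta\,p(Q)$. We call its members *blocks*, and put

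$$S(\eta)=\sum_{Q\in\mathcal Q(\eta)}\exp\Big\{-N\min_{i\in Q}I_i(p,\eta)\Big\}.$$

**Theorem 3.1** Let $\mathcal P=\mathcal S$, $N\to\infty$, $m>s$ and $\Lambda\ge m^{-s-1}$, where $m$ and $\Lambda$ may vary with $N$. There is an estimator $\check p$, depending only on $s$, $\Lambda$ and the data, such that the following are equivalent for every sequence of positive tables with $|\nabla^sp|\le\Lambda/2$.

(a) $p$ is attainable.

(b) $S(\eta)\to0$ for every $\eta>0$.

(c) $\check p$ is sparse consistent at $p$.

Theorem 3.1 assumes no underlying density and no relation between $m$ and $N$. For a fixed density it leads to explicit sample sizes. We write $g\asymp h$ when $g/h$ lies between two positive constants.

**Theorem 3.2** Let $s\ge2$, $L\ge1$, $\Lambda=L/m^{s+1}$, $\mathcal P=\mathcal S$ and $m,N\to\infty$. Let $p_i=\int_{(i-1)/m}^{i/m}f>0$, where $f$ is a fixed density on $[0,1]$ with $|f^{(s)}|\le L/2$.

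(a) If $f$ has no zero, $p$ is attainable. If $f$ has a zero and $N=O(m)$, it is not.

(b) Suppose that $f$ has a finite nonempty set of zeros $z$, with $f(x)\asymp|x-z|^{a_z}$ near each, and let $a=\max_za_z\ge1$. Then $p$ is attainable if and only if

$$N\log m/m^2\to\infty\quad(a=1),\qquad\qquad N/m^{a+1}\to\infty\quad(a>1).$$

If $a>1$, the frequency estimator is sparse consistent at $p$ whenever any estimator is.

Thus the Beta(3,3) table requires $N/m^3\to\infty$, however many derivatives are assumed. The advantage of smoothing under squared error (Baek, 1998, Remark 2.1) does not carry over to this threshold.

**Remark 3.1:** For Beta(2,2) we have $a=1$, and $\check p$ can be consistent although the end cells are empty with probability tending to one. The same logarithm appears in a lower bound of Ray and Schmidt-Hieber (2016, Theorem 3).

Ordinary kernel weights miss this gain. Consider an estimator $\sum_{j\le r}\psi_jp_j^*$ of $p_1$, with nonrandom weights, $r\le m/2$, $\sum\psi_j=1$ and $|\psi_j|\le C/r$. Let $N=O(m^2)$. Along a subsequence, the expected count in the window is either bounded or tends to infinity. In the first case the window is empty with probability bounded away from zero. In the second case the estimator is asymptotically normal with standard deviation of order $1/(m\sqrt N)$, which is at least of order $p_1$. It is inconsistent in both cases.

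In several dimensions, zeros of the density are compatible with a bounded number of observations per cell.

**Theorem 3.3** Fix integers $d\ge2$ and $1\le a<s$. Divide $[0,1]^d$ into $m=M^d$ equal cubes, with $M\to\infty$. Let $\mathcal P$ consist of the tables whose $s$th differences along each axis are bounded by $\Lambda=LM^{-s-d}$, where $L>0$ is fixed. Let $p$ be the cell probabilities of a fixed density $f$ with $|\partial^sf/\partial x_l^s|\le L/2$ for all $l$ and $f(x)\asymp\{x_1(1-x_1)\}^a$. Put $\nu=a+1+a(d-1)/s$. Then $p$ is attainable if and only if

$$N/M^\nu\to\infty\quad(a=1),\qquad\qquad N/(M^\nu\log M)\to\infty\quad(a\ge2),$$

and in that case $\hat p$ is sparse consistent at $p$.

When $N\asymp m$ the condition is $\nu<d$. For $s=2$ and $a=1$ this means $d\ge4$. For general smooth multi-way tables Corollary 2.1 applies, but we do not have an analogue of Theorem 3.1.

**Remark 3.2:** The Beta(.6,.6) table is convex in $i$. Take $\mathcal P$ to be all convex probability vectors, and let $k=\min(i,m+1-i)$. A member of $U(p)$ is $O(p_i)$ within distance $k/2$ of cell $i$. By convexity its increments are $O(p_i/k)$ within distance $k/4$. A difference $u_i-v_i\ge\eta p_i$ therefore persists, at half its size, over a number of cells of order $k$. By (2.2), $I_i(p,\eta)\ge c_\eta kp_i\asymp(k/m)^{0.6}$. Hence $\hat p$ is sparse consistent at $p$ when $N/(m^{0.6}\log m)\to\infty$, and in particular when $N\asymp m\to\infty$.

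## APPENDIX

**Lemma A.1** Weights with $A+B\le2\omega_i$ exist. The interval (2.3) has length at most $4\omega_i$. If the batch consists of $n$ observations from $q\in\mathcal C$, the interval misses $q_i$ with probability at most $2e^{-n\epsilon}$.

*Proof.* Let

$$F(u,v,\psi)=u_i-v_i+\mu\sum_j\{u_j(e^{-\psi_j}-1)+v_j(e^{\psi_j}-1)\}.$$

Then $\max_{u,v\in\mathcal C}F=A+B$ and $\inf_\psi F=u_i-v_i-\mu H^2(u,v)$. The last expression is at most $\omega_i$ if $H^2(u,v)\le\epsilon$. Otherwise the point $v+\epsilon(u-v)/H^2(u,v)$ is within $\epsilon$ of $v$ in $H^2$, so that $u_i-v_i\le\mu H^2(u,v)$.

Since $F$ is linear in $(u,v)$ and convex in $\psi$, and $\mathcal C$ is compact, the minimax theorem gives $\inf_\psi(A+B)\le\omega_i$. This proves the first two claims. Finally, $1+z\le e^z$ gives

$$E_qe^{n\tilde p_i/\mu}\le e^{n(B+q_i)/\mu},\qquad E_qe^{-n\tilde p_i/\mu}\le e^{n(A-q_i)/\mu}.$$

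Apply Markov's inequality and $\omega_i/\mu=\epsilon$. $\square$

The next lemma drives the iteration. It shows that a bound which is too large by a factor $t$ can be improved with a fraction of order $1/t$ of the sample.

**Lemma A.2** If $t\ge1$, $u,v\in\mathcal P$, $u,v\le tp$ and $u_i-v_i\ge2\theta tp_i$, then $H^2(u,v)\ge2tI_i(p,\theta)$.

*Proof.* The vectors $u'=p+(u-p)/(2t)$ and $v'=p+(v-p)/(2t)$ lie in $U(p)$, and $u_i'-v_i'\ge\theta p_i$. Joint convexity gives $H^2(u',v')\le H^2(u,v)/(2t)$. $\square$

**Proof of Theorem 2.1** Put $\theta=\eta/64$ and $I=I(p,\theta)$, and let $q\in U(p)$ generate the data.

Let $t$ be the maximum of $u_i/p_i$ over $u\in\mathcal P$ and all $i$. If $t>2$, Lemma A.2 for the maximizing $u$ and $v=p$ gives $2\ge2tI$. Hence $t\le\max(2,1/I)$. If $I=\infty$, Lemma A.2 now gives $|u-q|\le4\theta p\le\eta q$ for all $u\in\mathcal P$, and the error probability is zero. If $NI\le1$, the upper bound is trivial.

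In the remaining case put $x=\lceil NI\rceil-1$. Then $1\le x\le2N$ and $t\le N\le4^J$. Since $N_k\ge N/2^{k+1}$ and $x+k\le2^kx$,

$$\epsilon_k\le2\cdot4^kx/N. \tag{A.1}$$

Each batch is independent of the set that enters its stage. By Lemma A.1, the probability that $q$ is discarded at some stage of some level $y\ge x$ is at most

$$\sum_{y\ge x}\sum_{k\ge1}2me^{-y-k}\le2me^{-x}\le6me^{-NI}. \tag{A.2}$$

Suppose that this does not happen. Then $\hat p\in\mathcal C(x)$.

We claim that at level $x$ every $u$ entering stage $k$ satisfies $u\le4^kp$. This holds for $k=J$. Assume it for $k$. By (A.1), $\epsilon_k<2\cdot4^kI$, so Lemma A.2 gives $\omega_i\le2\theta4^kp_i$ for all $i$. Every $u$ that survives the stage therefore satisfies

$$|u-q|\le8\theta\,4^kp .$$

For $k\ge2$ this gives $u\le(3/2+4^k/8)p\le4^{k-1}p$, which proves the claim. For $k=1$ it gives $|\hat p-q|\le32\theta p\le\eta q$, as required.

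For the lower bound we may assume $I(p,4\eta)<\infty$. Take $u,v$ attaining it. The events $\{e(T,u)\le\eta\}$ and $\{e(T,v)\le\eta\}$ are disjoint, because $\eta(u_i+v_i)\le3\eta p_i$. By Le Cam's inequality, one of the two error probabilities is at least $\rho^{2N}/4$, where $\rho=\sum_j\sqrt{u_jv_j}=1-H^2(u,v)/2$. Since $u,v\ge p/2$, we have $\rho\ge1/2$ and hence $\rho\ge e^{-H^2(u,v)}$. $\square$

**Proof of Corollary 2.1** Under (a), the lower bound gives $\liminf NI(p,\eta)/\log m\ge1/2$ for every $\eta$. Apply this to $c\eta$, use (2.2), and let $c\to0$ to obtain (b). The upper bound shows that (b) implies (c), and (c) implies (a). $\square$

**Proof of Theorem 2.2** Write $m=2k+1$ and $t=N^{1/4}$. Let $h_1,\cdots,h_k$ be the nonconstant rows of a Sylvester–Hadamard matrix of order $k+1$. For $l=1,\cdots,k$ define $p^{(l)}$ on two groups of cells.

- Cell $j$ of the first group, $j\le k+1$, has probability $\{1+h_l(j)/2\}/\{2(k+1)\}$.
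- The $k$ cells of the second group have probability $\kappa=1/\{2(k-1+1/t)\}$, except the $l$th, which has $\kappa/t$.

Let $\mathcal P$ be the convex hull of these tables, and take $N$ so large that $t>3$.

Let $q=\sum_r\pi_rp^{(r)}\in U(p^{(l)})$. The exceptional cell of $p^{(l)}$ has $q$-probability $\kappa\{1/t+(1-\pi_l)(1-1/t)\}$, so $1-\pi_l\le1/t$. In all other cells $p^{(r)}\le3p^{(l)}$, and $p^{(l)}$ itself estimates $q$ with relative error $O(1/t)$. The statistic $4\sum_jh_l(j)p_j^*$, summed over the first group, is unbiased for $\pi_l$ with variance at most $16/N$. It estimates the exceptional cell with relative error $O_P(t/\sqrt N)$, uniformly in $l$ and $q$. Thus every sequence of vertices is attainable.

For any $T$, the events $\{e(T,p^{(l)})\le1/2\}$ are disjoint because $t>3$. All entries of all $p^{(l)}$ are at most $2/m$. By comparison with the uniform table,

$$\sum_lP_{p^{(l)}}\{e(T,p^{(l)})\le1/2\}\le2^N=o(k).\qquad\square$$

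Until the end of the proof of Theorem 3.1, the constants $C,C_0,C_1,D$ depend only on $s$, and $C$ may change from line to line.

**Lemma A.3** Let $|\nabla^sg|\le2\Lambda$ on an interval $R$ of more than $s$ cells, and put $G=\max_R|g|$.

(i) If an interval $Q\subset R$ has at least $s$ cells, then $G\le C|R|^{s-1}|Q|^{-s}\sum_Q|g_j|+C\Lambda|R|^s$.

(ii) $|\nabla^kg|\le C|R|^{-k}(G+\Lambda|R|^s)$ on $R$, for $0\le k\le s$.

(iii) If $g\ge0$ and $\delta=4\Lambda|R|^s/G\le1$, some polynomial $P$ of degree less than $s$ satisfies $|g-P|\le\delta g$ on $R$.

*Proof.* A divided difference of order $s$ at distinct integers is a convex combination of values of $\nabla^sg/s!$. Hence the polynomial interpolating $g$ at any $s$ cells of $R$ differs from $g$ by at most $2\Lambda|R|^s$ on $R$.

For (i), apply Lagrange's formula at $s$ cells of $Q$ that are at least $|Q|/C$ apart and at which $|g|$ is at most $C$ times its average over $Q$.

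For (ii), interpolate at the first $s$ cells. By summation, the remainder has $k$th differences at most $2\Lambda|R|^{s-k}$. The polynomial is bounded by $G+2\Lambda|R|^s$ on $R$, and Lagrange's formula at well separated cells bounds its differences.

For (iii), Helly's theorem in the $s$-dimensional space of polynomials reduces the claim to $s+1$ cells $y_0,\cdots,y_s$. Put $c_j=1/\prod_{l\ne j}(y_j-y_l)$. On these cells the polynomials form the kernel of $g\mapsto\sum c_jg(y_j)$. So $P$ exists if and only if

$$\Big|\sum c_jg(y_j)\Big|\le\delta\sum|c_j|g(y_j).$$

The left side is at most $2\Lambda$. Interpolation at $y_0,\cdots,y_{s-1}$ gives $G\le2\Lambda|R|^s+|R|^s\sum|c_j|g(y_j)$. Hence the right side is at least $\delta G/(2|R|^s)=2\Lambda$. $\square$

Write $\|\Delta\|^2=\sum_j\Delta_j^2/p_j$ and $\sigma(\Delta)=\sum_j\Delta_j$, so that $|\sigma(\Delta)|\le\|\Delta\|$. The next lemma also holds in the model of Theorem 3.3, with differences taken along each axis.

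**Lemma A.4** Let $|\nabla^sp|\le\Lambda/2$, $B\ge1$ and $0<\tau\le1/(4B)$. For $\Delta$ with $|\Delta|\le p$ and $|\nabla^s\Delta|\le B\Lambda$, put $p^\Delta=p+\tau\{\Delta-\sigma(\Delta)p\}$.

(i) $p^\Delta\in U(p)$ and $H^2(p^\Delta,p)\le\tau^2\|\Delta\|^2$.

(ii) Let $\Delta^k$ be such vectors with $\sigma(\Delta^k)\ge0$, each support meeting boundedly many of the others. Suppose that the $e(p^{\Delta^k},p)$ are bounded away from zero. If $\sum_k\pi_k^2\exp(N\tau^2\|\Delta^k\|^2)\to0$ for some probability weights $\pi_k$, then $p$ is not attainable.

*Proof.* Part (i) follows from $|\sigma(\Delta)|\le1$ and $H^2(p^\Delta,p)\le\|p^\Delta-p\|^2=\tau^2\{\|\Delta\|^2-\sigma(\Delta)^2\}$.

For (ii), the expectation under $P_p$ of the product of the likelihood ratios of $p^{\Delta^k}$ and $p^{\Delta^l}$ is

$$\Big[1+\tau^2\Big\{\sum_j\Delta_j^k\Delta_j^l/p_j-\sigma(\Delta^k)\sigma(\Delta^l)\Big\}\Big]^N .$$

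This is at most 1 for disjoint supports, and always at most $\exp\{N\tau^2(\|\Delta^k\|^2+\|\Delta^l\|^2)/2\}$. The chi-squared divergence of the $\pi$-mixture from $P_p$ is thus at most a constant times the sum in the statement, and tends to zero. An estimator satisfying (2.1) would distinguish the mixture from $P_p$ with vanishing error, which is impossible. $\square$

Fix a small $\gamma>0$. For a node $Q$ put $b_Q=\Lambda|Q|^{s+1}/\gamma$, and let $Q^*$ be the set of cells within distance $3s|Q|$ of $Q$. Call $Q$ *regular* if both of the following hold:

- $Q$ is a single cell or $p(Q)\ge b_Q/2$;
- $p(R)<4b_R$ for every strict ancestor $R$ of $Q$.

The blocks of $\mathcal Q(\gamma)$ and of $\mathcal Q(\gamma/4)$ are regular. A *cut-off for $Q$* is a sequence $0\le\phi\le1$ on the table, supported in $Q^*$, with $|\nabla^k\phi|\le C|Q|^{-k}$ for $k\le s$. Let $\phi_Q$ be a cut-off equal to 1 on $Q$. For a single cell we take its indicator.

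**Lemma A.5** Under the assumptions of Theorem 3.1, the following hold for all $\gamma\le\gamma_0(s)$ and all regular $Q$.

(i) $p\le C_0b_Q/|Q|$ on $Q^*$.

(ii) $Q^*$ meets $R^*$ for at most $C$ regular nodes $R$.

(iii) If $|\nabla^sg|\le2\Lambda$ on the table, $|g|\le2C_0b_Q/|Q|$ on $Q^*$, and $\phi$ is a cut-off for $Q$, then $|\nabla^s(\phi g)|\le C\Lambda/\gamma$.

*Proof.* The whole table is not regular, since $\Lambda m^{s+1}\ge1$. The smallest strict ancestor of $Q$ with at least $s$ cells has at most $3s|Q|$ cells, and so has mass at most $Cb_Q$. Lemma A.3(i) gives, for every interval $E\supset Q$,

$$\max_Ep\le C\Lambda\big(|E|^{s-1}|Q|/\gamma+|E|^s\big).$$

This proves (i).

Let $R$ be regular with $|R|>|Q|$ and $R^*\cap Q^*\ne\emptyset$. Take for $E$ the smallest interval containing $Q$ and $R$. Since $p(R)\ge b_R/2$, we get $|R|\le C(|Q|+\gamma|R|)$, and so $|R|\le C|Q|$ for small $\gamma$. By symmetry, all nodes in (ii) have size comparable to $|Q|$ and lie within distance $C|Q|$ of $Q$. There are at most $C$ such nodes.

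For (iii), use Lemma A.3(i) to extend the bound on $g$, up to a constant, to $s$ further cells on each side of $Q^*$. Then apply Lemma A.3(ii) and the Leibniz rule for differences. $\square$

In the next proof, Lemma A.4 is used with the value $B=C/\gamma$ from Lemma A.5(iii) and with $\tau=1/(4B)$.

**Proof of Theorem 3.1** Clearly (c) implies (a).

*(a) implies (b).* Decreasing $\eta$ refines $\mathcal Q(\eta)$ and does not increase any $I_i(p,\eta)$, so it does not decrease $S(\eta)$. If (b) fails, there are thus $\gamma\le\gamma_0$ and a subsequence along which $S(\gamma)$ is bounded away from zero.

For $Q\in\mathcal Q(\gamma)$ put $x_Q=N\min_{i\in Q}I_i(p,\gamma)$. By (a) and Theorem 2.1, $\min_Qx_Q\to\infty$. By Lemma A.5(ii), at most $C/\gamma$ blocks have $p(Q^*)>\gamma/2$. Remove these and the blocks with $x_Q=\infty$. The sum $S'$ of $e^{-x_Q}$ over the remaining blocks is still bounded away from zero.

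For each remaining $Q$, take $i\in Q$ and $u,v\in U(p)$ attaining $x_Q$. Put $\Delta^Q=\pm\phi_Q(u-v)$, with the sign that makes $\sigma(\Delta^Q)\ge0$. Lemma A.5 shows that Lemma A.4 applies. We have $|\Delta_i^Q|\ge\gamma p_i$ and $\sigma(\Delta^Q)\le\gamma/2$, so $e(p^{\Delta^Q},p)\ge\tau\gamma/2$. By (2.2), $N\tau^2\|\Delta^Q\|^2\le6\tau^2x_Q\le x_Q/2$. With $\pi_Q=e^{-x_Q}/S'$,

$$\sum_Q\pi_Q^2e^{x_Q/2}\le\exp(-\min_Qx_Q/2)/S'\to0 .$$

Lemma A.4(ii) now contradicts (a).

*(b) implies (c).* For each small fixed $\gamma$ we construct an estimator, not depending on $p$, whose error is at most $C\gamma$ with probability tending to one. All probability bounds are uniform in the true table $q\in U(p)$.

*Step 1. Two sums.* For all fixed $c,\eta>0$,

$$\sum_{Q\ \mathrm{regular}}\exp\Big\{-cN\min_{i\in Q^*}I_i(p,\eta)\Big\}\to0,\qquad \sum_{Q\ \mathrm{regular}}e^{-cNp(Q)}\to0. \tag{A.3}$$

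Indeed, let $\eta'=\min(\gamma,\eta,c\eta)$. Each block of $\mathcal Q(\eta')$ lies in a block of $\mathcal Q(\gamma)$, and so meets at most $C$ of the sets $Q^*$. By (2.2), the first sum is at most $CS(\eta')$.

For the second sum take $\Delta=\phi_Qp$. Then $\|\Delta\|^2\le\sigma(\Delta)\le Cp(Q)$, by Lemma A.5(i) if $|Q|>1$ and trivially otherwise. If $\sigma(\Delta)\le1/2$, Lemma A.4(i) gives $I_i(p,\tau/2)\le Cp(Q)$ for $i\in Q$, and the first limit applies. The other regular nodes have $p(Q)\ge1/C$, and there are boundedly many of them.

*Step 2. An estimator on one node.* For a node with $|Q|>1$ define the compact convex set

$$\mathcal S_Q=\{u\in\mathcal S:\ u(Q)\ge b_Q/4,\ \ u\le2C_0b_Q/|Q|\text{ on }Q^*\}.$$

It contains $U(p)$ when $Q$ is regular. By Lemma A.3(iii), every $u\in\mathcal S_Q$ has a polynomial $P_u$ of degree less than $s$ with $|u-P_u|\le\delta u$ on $Q^*$, where $\delta=C_1\gamma$. We take $\gamma$ so small that $\delta\le1/80$.

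Run the procedure of Section 2 from $\mathcal S_Q$, with the following change in each stage. For the entering set $\mathcal C$ put $w_i=\max_{u\in\mathcal C}u_i$, and consider the cells of $Q^*$ with $w_i>0$. The functions $u\mapsto P_u(i)/w_i$ on $\mathcal C$ are bounded by 2 and lie in a space of dimension at most $s$. These cells can therefore be divided into at most $K=(1+8/\delta)^s$ classes such that, for $i$ and $l$ in one class,

$$|u_i/w_i-u_l/w_l|\le3\delta\quad\text{for all }u\in\mathcal C .$$

In each class impose (2.3) only at one cell $l$ that minimizes $\omega_l/w_l$. Any two survivors $u,v$ then satisfy

$$|u_i-v_i|\le6\delta w_i+4\omega_i,\qquad i\in Q^*. \tag{A.4}$$

Each stage now uses at most $K$ intervals instead of $m$. Call the resulting estimator $\hat p^Q$; it is arbitrary if $\mathcal S_Q$ is empty. For a single cell, let $\hat p^Q$ be the frequency estimator.

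*Step 3. A local form of Lemma A.2.* Let $Q$ be regular with $|Q|>1$. Suppose that the table extends at least $3s|Q|$ cells to the right of $Q$. Divide that stretch into $s$ open real intervals of length $3|Q|$. One of them contains the real part of no root of $P_p$. Call its middle third the right margin.

Every point of the margin is at distance at least $|Q|$ from all the roots. Factoring $P_p$ shows that $|P_p|\ge\max_{Q^*}|P_p|/C$ there. Hence $p\ge b_Q/(C|Q|)$ on the margin. Define a left margin in the same way when there is room. For some $D\ge2$,

$$u\le Dp\ \text{ on the margins, for all }u\in\mathcal S_Q. \tag{A.5}$$

Let $W^\circ$ be the cells between the margins, extending to the end of the table on a side without a margin. Let $W$ be $W^\circ$ together with the cells of the margins. Then $Q\subset W^\circ\subset W\subset Q^*$, and there is a cut-off $\phi$ equal to 1 on $W^\circ$ and to 0 outside $W$. These sets are used only in the analysis. Put

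$$J_Q=\min\Big\{\delta^2/16,\ \min_{i\in Q^*}I_i(p,\tau\delta/2)\Big\}.$$

We claim that for $t\ge1$, $i\in W^\circ$ and $u,v\in\mathcal S_Q$ with $u,v\le tp$ on $W$,

$$u_i-v_i\ge\delta tp_i\quad\Longrightarrow\quad H^2(u,v)\ge tJ_Q. \tag{A.6}$$

To see this, take $\Delta=\phi(u-v)/t$. It satisfies the assumptions of Lemma A.4, and $\|\Delta\|^2\le4H^2(u,v)/t$. If $|\sigma(\Delta)|\ge\delta/2$, then $H^2(u,v)\ge t\delta^2/16$. Otherwise $p_i^\Delta-p_i\ge\tau\delta p_i/2$, and Lemma A.4(i) gives $I_i(p,\tau\delta/2)\le H^2(u,v)/t$. This proves (A.6).

*Step 4. The error on one node.* We show that for $Q$ as in Step 3,

$$P_q\Big\{\max_{i\in Q}|\hat p_i^Q/q_i-1|>80D\delta\Big\}\le6Ke^{-NJ_Q/2}. \tag{A.7}$$

We may assume $NJ_Q>2$. Put $x=\lceil NJ_Q/2\rceil-1$ and $t_k=4^kD$. As in (A.2), outside an event of the stated probability $q$ survives at all levels $y\ge x$. The estimator then lies in the final set of level $x$.

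Let $t$ be the maximum of $u_i/p_i$ over $u\in\mathcal S_Q$ and $i\in W$. If $t>D$, then by (A.5) it is attained in $W^\circ$, and (A.6) with $v=p$ gives $t\le2/J_Q<N$. Thus $t\le t_J$.

Suppose that $w\le t_kp$ on $W$ at the start of stage $k$ of level $x$. By (A.1), $\epsilon_k<t_kJ_Q$, so (A.6) gives $\omega_i\le\delta t_kp_i$ on $W^\circ$. By (A.4), every survivor satisfies

$$|u-q|\le10\delta t_kp\quad\text{on }W^\circ .$$

For $k\ge2$, this and (A.5) give $u\le t_{k-1}p$ on $W$, and the induction continues. For $k=1$ it gives $|u-q|\le80D\delta q$ on $Q$. This proves (A.7).

For a regular single cell, Chernoff's inequality bounds the probability in (A.7) by $2e^{-cNp(Q)}$, where $c>0$ depends on $\gamma$. Since $p(Q)\le1$, (A.3) shows that the sum of these bounds over all regular nodes tends to zero.

*Step 5. Selection of the nodes.* Using the proportions of the whole sample, partition the table into the maximal nodes that are single cells or satisfy $p^*(Q)\ge b_Q$. On each of them use $\hat p^Q$.

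Let $\mathcal T$ consist of the blocks of $\mathcal Q(\gamma/4)$ and their ancestors. The internal nodes of this binary tree can be assigned one-to-one to leaves below them. By Chernoff's inequality and (A.3), with probability tending to one,

$$p(Q)/4\le p^*(Q)\le2p(Q)\quad\text{for all }Q\in\mathcal T .$$

On this event every leaf of $\mathcal T$ meets the selection rule. Hence all selected nodes belong to $\mathcal T$, and they are regular. By Step 4, the error over the whole table is at most $80DC_1\gamma$ with probability tending to one.

*Step 6. Removal of $\gamma$.* Choose admissible $\gamma_l$ with $80DC_1\gamma_l\le2^{-l}$, and let $T^{(l)}$ be the corresponding estimators. Take the largest $\hat l\le N$ for which some positive vector $u$ satisfies $e(T^{(l)},u)\le2^{-l}$ for all $1\le l\le\hat l$. Let $\check p$ be such a vector.

For fixed $l$, with probability tending to one $q$ satisfies the first $l$ of these inequalities. Then $\hat l\ge l$, and every $\check p_i/q_i$ lies between $(1-2^{-l})/(1+2^{-l})$ and its reciprocal. This proves (c). $\square$

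In the last two proofs the constants $c,C>0$ may depend on $f$, $L$, $s$, $d$ and $\eta$. Let $\varphi$ be a smooth function supported in $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$.

**Proof of Theorem 3.2** *Necessity.* Put $p_{\min}=\min_jp_j$ and $r=1+(p_{\min}/\Lambda)^{1/s}$. For a cell $i$ with $p_i\le Cp_{\min}$ let $\Delta_j=p_{\min}\varphi((j-i)/r)$. Then $0\le\Delta\le p$ and $|\nabla^s\Delta|\le C\Lambda$. If $\|\Delta\|\to0$, Lemma A.4(i) gives $I(p,c)\le\|\Delta\|^2$ for large $m$, and Theorem 2.1 shows that attainability requires $N\|\Delta\|^2\to\infty$.

If $f$ has a zero, then $p_{\min}\le Cm^{-2}$ and $\|\Delta\|^2\le Crp_{\min}\le Cm^{-1-1/s}$. This proves the second claim of (a). In (b), let cell $i$ contain a zero of order $a$. Then $p_i\asymp p_{\min}\asymp m^{-a-1}$, $r=o(m)$, and

$$\|\Delta\|^2\le Cm^{-a-1}\sum_{k\le r+1}k^{-a}.$$

This gives the stated necessary conditions.

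*Sufficiency.* Let $a>1$. A cell at a distance of $k-1$ cells from the nearest zero has probability at least $cm^{-a-1}k^a$. If $N/m^{a+1}\to\infty$, then $\sum_je^{-cNp_j}\to0$ for every $c>0$. The frequency estimator satisfies (2.1) by Chernoff's inequality.

Now suppose that $f$ has no zero or that $a=1$; in the latter case the zeros are end points. Then $p(Q)\ge c(|Q|/m)^2$. Since $s\ge2$, the number of blocks in $\mathcal Q(\eta)$ is bounded. By Theorem 3.1 and (2.2), it suffices to show that $N\|g\|^2\to\infty$ uniformly over $g=u-v$ with $u,v\in U(p)$ and $g_i\ge\eta p_i$ for some $i$.

By Lemma A.3(ii), $|\nabla g|+|\nabla p|\le Cm^{-2}$ and $|\nabla^2g|\le Cm^{-3}$. Put $k=m^2p_i$, so that $c\le k\le Cm$. On at least $ck$ cells we have $g\ge\eta p_i/2$ and $p\le2p_i$. Hence $\|g\|^2\ge ck^2/m^2$. If $f$ has no zero, this is at least $c$, which proves the first claim of (a).

For $a=1$ it remains to show that

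$$\|g\|^2\ge c\,m^{-2}\log m. \tag{A.8}$$

This is clear if $k\ge\log m$. Otherwise $i$ lies within $C\log m$ cells of an end at which $f$ vanishes, say the left one. Let $n=\lfloor m^{1/3}\rfloor$. For $j\le n$ we have $p_j\asymp j/m^2$ and $m^2g_j=\alpha+\beta j+O(m^{-1/3})$ for some $\alpha,\beta$. Since $m^2g_i\ge ci$, we have $|\alpha|+|\beta|\ge c$. Using $2|\alpha\beta|n\le4\alpha^2+\beta^2n^2/4$,

$$\sum_{j\le n}\frac{(\alpha+\beta j)^2}{j}\ge\alpha^2(\log n-4)+\frac{\beta^2n^2}{4}\ge c\log m .$$

The remainder has weighted sum of squares $O(m^{-2/3}\log m)$, and (A.8) follows. $\square$

**Proof of Theorem 3.3** Put $r=\lceil M^{1-a/s}\rceil$. Let $\ell=\log M$ if $a=1$ and $\ell=1$ otherwise. Then $\Lambda r^s\asymp p_{\min}\asymp M^{-a-d}$ and $r^{d-1}M^{-a-d}\asymp M^{-\nu}$. The stated condition is $NM^{-\nu}\ell/\log M\to\infty$.

*Sufficiency.* Let $g=u-v$ with $u,v\in U(p)$ and $g_i\ge\eta p_i$. Consider the layer of cells with the same first coordinate as $i$. Throughout this layer $|g|\le p\asymp p_i$. Lemma A.3(ii), applied to intervals of $r$ cells, bounds the first differences of $g$ along each axis of the layer by $Cp_i/r$. Hence $g_j\ge cp_j$ on at least $cr^{d-1}$ cells $j$ of the layer.

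The line through such a cell in the first direction contributes at least $cM^{-a-d}\ell$ to $\|g\|^2$. For $a\ge2$ the cell $j$ alone gives this. For $a=1$, multiply $g$ and $p$ on the line by $M^{d-1}$ and repeat the proof of (A.8), which used only the orders of magnitude of the entries and their differences. Thus $I(p,\eta)\ge cM^{-\nu}\ell$, and Corollary 2.1 applies.

*Necessity.* For a cell $i$ in the first layer put

$$\Delta_j=p_{\min}\prod_{l=1}^d\varphi\{(j_l-i_l)/r\}.$$

Then $0\le\Delta\le p$, $\Delta_i\ge cp_i$, the $s$th differences of $\Delta$ along each axis are at most $C\Lambda$, and

$$\|\Delta\|^2\le Cr^{d-1}M^{-a-d}\sum_{k\le r+1}k^{-a}\le CM^{-\nu}\ell\to0 .$$

There are $K\ge cM^{a(d-1)/s}$ such vectors with disjoint supports. If the stated condition fails, then $N\|\Delta\|^2\le C\log M$ along a subsequence. For a small fixed $\tau$ we have $K^{-1}M^{C\tau^2}\to0$. Lemma A.4(ii) with equal weights shows that $p$ is not attainable. $\square$
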